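# An optimal algorithm for the minmax regret selection problem with interval data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minmax regret problem of choosing $p$ out of $m$ elements whose weights are known only to lie in given intervals. Let $q=\min\{p,m-p\}$. Averbakh solved this problem in $O(q^2m)$ time, and Conde improved the bound to $O(qm)$. We give a deterministic algorithm that uses $O(m+q\log q)$ arithmetic operations and comparisons, and is linear apart from sorting $O(q)$ numbers. We prove a matching lower bound $\Omega(m+q\log q)$ for deterministic algebraic computation trees with real inputs. We also show that the optimal values for all $p$ together can be computed in $O(m\log m)$ time, after which an optimal solution for any given $p$ can be listed in $O(p)$ time.

**Key words.** minmax regret – selection problem – optimal algorithm – lower bound

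## 1. Introduction

When the weights in a combinatorial optimization problem are uncertain, a solution can be judged by its regret, the amount by which its weight exceeds the optimum once the true weights are revealed. The minmax regret approach looks for a solution whose largest possible regret is smallest; see the book [12] and the survey [2]. In the interval data model, each weight ranges over its own interval, independently of the others. Many easy problems, including shortest path and minimum spanning tree, become NP-hard in this model [4].

The basic exception is the selection problem, in which any $p$ out of $m$ elements form a feasible solution. Put $q=\min\{p,m-p\}$. Averbakh [3] proved that its interval data minmax regret version can be solved in $O(q^2m)$ time, although the version with two explicitly listed scenarios is NP-hard. Conde [7] reduced the running time to $O(qm)$. This bound is quoted as the best known in later work (e.g., [11]), and we are not aware of any improvement. It is quadratic when $p$ is a fixed fraction of $m$, whereas the problem without uncertainty takes linear time.

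In this paper we determine the order of complexity of the problem. The results are the following.

1) The problem can be solved in $O(m+q\log q)$ time (Theorem 2). For $p=\lfloor m/2\rfloor$ this is $O(m\log m)$, against $O(m^3)$ in [3] and $O(m^2)$ in [7]. For integer data of magnitude polynomial in $m$, the time is $O(m)$ on a word RAM (Corollary 1).

2) The optimal values for all $p=1,\dots,m-1$ can be found in $O(m\log m)$ total time. An optimal solution for any $p$ can then be listed in $O(p)$ time (Theorem 3).

3) Every deterministic algebraic computation tree that finds an optimal solution, or the optimal value, for all real data has depth $\Omega(m+q\log q)$ (Theorem 4). In this model, therefore, the first result is optimal for all $m$ and $p$, and no linear time algorithm exists in general.

We use several known facts. The form of a worst-case scenario, the passage to complements, and the idea of searching over $O(q)$ values of a threshold weight are due to Averbakh [3]. His interchange arguments also show the relevance of ordering the elements by lower bounds, upper bounds and midpoints. For a fixed threshold, linear programming duality turns the problem into an ordinary selection problem; see, e.g., [9, Sect. 4.1]. Solving one such problem per threshold takes $O(qm)$ time. Sweeping a dual variable over its breakpoints is a familiar technique, used for instance in [8] for a two-stage selection problem with budgeted uncertainty.

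The new ingredient of our algorithm is Lemma 3. It shows that the selection problems for all thresholds are solved along one monotone chain of $m+1$ extreme scenarios. After sorting, this chain can be followed with a pointer that moves in one direction only. The second result rests on a Monge property, and the third on a reduction from recognizing permutations.

Section 2 fixes the notation and recalls the known facts, with proofs. Section 3 treats a single value of $p$, and Sect. 4 treats all values at once. The lower bound is proved in Sect. 5.

## 2. Notation and definitions

We write $[a:b]$ for the set of integers from $a$ to $b$, $x_+$ for $\max\{x,0\}$, and $\log x$ for $\max\{1,\log_2x\}$. Except in Corollary 1, time is measured on a real RAM, where arithmetic operations and comparisons have unit cost.

Let $E$ be a set of $m$ elements, let $p\in[1:m-1]$, and let $A=\{X\subseteq E\mid |X|=p\}$. Each $e\in E$ has real *bounds* $l_e\le u_e$, and we put $s_e=l_e+u_e$. The bounds need not be distinct. A *scenario* $S$ assigns a weight $w_e^S\in[l_e,u_e]$ to each $e\in E$. Put $F(S,X)=\sum_{e\in X}w_e^S$.

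**Problem OPT($S$).** Find $X\in A$ with the least value of $F(S,X)$.

Denote this least value by $F^*(S)$. Problem OPT($S$) can be solved in $O(m)$ time by linear time selection [6]. The worst-case regret of $X\in A$ is
$$Z(X)=\max_S\,\bigl(F(S,X)-F^*(S)\bigr).$$

**Problem ROB.** Minimize $Z(X)$ over $X\in A$.

Its optimal value is denoted $Z^*$. For $X\in A$, let $S^*(X)$ be the scenario with weights $u_e$ on $X$ and $l_e$ outside $X$. Let $\gamma(X)$ be the $p$-th smallest weight of $S^*(X)$; it is one of the $2m$ bounds. For real $\lambda$, define
$$H(X,\lambda)=\sum_{e\in X}(u_e-\lambda)_++\sum_{e\in E\setminus X}(\lambda-l_e)_+. \tag{1}$$

**Lemma 1** (see [3,9]). *For every $X\in A$,*
$$Z(X)=F(S^*(X),X)-F^*(S^*(X))=H(X,\gamma(X))=\min_\lambda H(X,\lambda).$$

*Proof.* Take any scenario $S$, any $Y\in A$ and any $\lambda$. Since $|X\setminus Y|=|Y\setminus X|$,
$$F(S,X)-F(S,Y)=\sum_{e\in X\setminus Y}(w_e^S-\lambda)+\sum_{e\in Y\setminus X}(\lambda-w_e^S)\le H(X,\lambda).$$
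Now let $S=S^*(X)$, let $Y$ be optimal for Problem OPT($S$), and let $\lambda=\gamma(X)$. The weights are at most $\lambda$ on $Y$ and at least $\lambda$ outside $Y$, so the inequality holds with equality. □

**Observation 1** ([3, Theorem 2]). Replace each interval $[l_e,u_e]$ by $[-u_e,-l_e]$, and $p$ by $m-p$. The worst-case regret of $E\setminus X$ in the new instance equals that of $X$ in the original one.

Indeed, expression (1) for $E\setminus X$ and $-\lambda$ in the new instance equals $H(X,\lambda)$.

Let $t_e(\lambda)$ be the point of $[l_e,u_e]$ nearest to $s_e-\lambda$, that is,
$$t_e(\lambda)=\begin{cases}u_e,&\lambda\le l_e,\\ s_e-\lambda,&l_e\le\lambda\le u_e,\\ l_e,&\lambda\ge u_e.\end{cases} \tag{2}$$
Let $T(\lambda)$ be the scenario with weights $t_e(\lambda)$. In each of the three cases, $(u_e-\lambda)_+-(\lambda-l_e)_+=t_e(\lambda)-\lambda$. Hence
$$H(X,\lambda)=\sum_{e\in E}(\lambda-l_e)_+-p\lambda+F(T(\lambda),X).$$
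The minimizers of $H(\cdot,\lambda)$ over $A$ are therefore the optimal solutions to Problem OPT($T(\lambda)$), and the minimum is
$$G(\lambda)=\sum_{e\in E}(\lambda-l_e)_+-p\lambda+F^*(T(\lambda)). \tag{3}$$
Lemma 1 now gives the following.

**Observation 2.** We have $G(\lambda)\ge Z^*$ for all $\lambda$, and $G(\gamma(X^*))=Z^*$ for every optimal solution $X^*$ to Problem ROB. If $G(\lambda)=Z^*$, then every optimal solution to Problem OPT($T(\lambda)$) is optimal for Problem ROB.

Thus it suffices to minimize $G$ over the $2m$ bounds.

## 3. The case of a single cardinality

We first show that all but $3q$ elements can be discarded. Suppose that $p\le m/2$. Let $K^-$ consist of $2p$ elements with the smallest lower bounds, and $K^+$ of $p$ elements with the smallest upper bounds, with ties broken arbitrarily. We call $K=K^-\cup K^+$ a *$p$-core*. Let $\beta$ be the $2p$-th smallest lower bound.

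**Lemma 2.** *Let $p\le m/2$, and let $K$ be a $p$-core.*

*a) $\gamma(X)\le\beta$ for every $X\in A$.*

*b) If $\lambda\le\beta$, then any $p$ lightest elements of $K$ under $T(\lambda)$ form an optimal solution to Problem OPT($T(\lambda)$).*

*c) If $K\subseteq E'\subseteq E$, then Problem ROB on the ground set $E'$ has optimal value $Z^*$, and its optimal solutions are optimal for the ground set $E$.*

*Proof.* a) The set $K^-\setminus X$ has at least $p$ elements, and their weights under $S^*(X)$ are at most $\beta$.

b) If $e\notin K$, then $l_e\ge\beta\ge\lambda$. Hence $t_e(\lambda)=u_e\ge u_f\ge t_f(\lambda)$ for each of the $p$ elements $f\in K^+$.

c) Let $X\in A$ and $X\subseteq E'$. Under $S^*(X)$, the elements outside $E'$ have weight at least $\beta$, while at least $p$ elements of $K^-\subseteq E'$ have weight at most $\beta$. So deleting $E\setminus E'$ does not change $F^*(S^*(X))$, and by Lemma 1 it does not change $Z(X)$.

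It remains to show that $E'$ contains an optimal solution of the original instance. Let $X^*$ be any optimal solution and put $\lambda=\gamma(X^*)$. By a) and b), Problem OPT($T(\lambda)$) has an optimal solution inside $K$. By Observation 2, this solution is optimal for Problem ROB. □

We now return to an arbitrary $p\in[1:m-1]$. Number the elements $1,\dots,m$ so that
$$s_1\le s_2\le\dots\le s_m.$$
For $j\in[0:m]$, let $S_j$ be the scenario with weights $l_e$ for $e\le j$ and $u_e$ for $e>j$. Let $a_j$ be the $p$-th smallest weight of $S_j$. Define
$$\tau_0=-\infty,\qquad \tau_j=s_j-a_{j-1}\quad(j\in[1:m]),\qquad \tau_{m+1}=+\infty.$$
No weight increases in passing from $S_{j-1}$ to $S_j$. Therefore $a_0\ge a_1\ge\dots\ge a_m$, and so $\tau_0\le\tau_1\le\dots\le\tau_{m+1}$.

**Lemma 3.** *Let $j\in[0:m]$, and let $\lambda$ be a real number with $\tau_j\le\lambda\le\tau_{j+1}$. Then every optimal solution to Problem OPT($S_j$) is optimal for Problem OPT($T(\lambda)$).*

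*Proof.* Let $b_j$ be the $(p+1)$-th smallest weight of $S_j$. Put $\theta=a_0$ if $j=0$, and $\theta=\max\{a_j,s_j-\lambda\}$ otherwise. We claim that
$$a_j\le\theta\le b_j. \tag{4}$$
This is clear for $j=0$. Let $j\ge1$. At least $p+1$ elements have weight at most $b_j$ under $S_j$, and at least $p$ of them have the same weight under $S_{j-1}$. Thus $a_{j-1}\le b_j$. The condition $\lambda\ge\tau_j$ gives $s_j-\lambda\le a_{j-1}$, and (4) follows.

If $e\le j$, then $s_e-\lambda\le s_j-\lambda\le\theta$, and so
$$l_e\le t_e(\lambda)\le\max\{l_e,\theta\}.$$
If $e>j$, then $s_e-\lambda\ge s_{j+1}-\lambda\ge a_j$, because $\lambda\le\tau_{j+1}$. Also $s_e-\lambda\ge s_j-\lambda$ when $j\ge1$. Hence $s_e-\lambda\ge\theta$, and so
$$\min\{u_e,\theta\}\le t_e(\lambda)\le u_e.$$
In both cases, $t_e(\lambda)$ lies in the closed interval with endpoints $w_e^{S_j}$ and $\theta$.

Let $X$ be optimal for Problem OPT($S_j$). By (4), the weights of $S_j$ are at most $\theta$ on $X$ and at least $\theta$ outside $X$. By the preceding paragraph, the same is true for the weights of $T(\lambda)$. Hence $X$ is optimal for Problem OPT($T(\lambda)$). □

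Together with Observation 2, the lemma shows that Problem ROB is solved by the $p$ lightest elements under one of the scenarios $S_0,\dots,S_m$. Notice that these scenarios do not depend on $p$.

To follow the chain of scenarios, sort the bounds into a list with values $\lambda_1\le\dots\le\lambda_{2m}$. Element $e$ *owns* a lower entry, at position $i_e^-$, and an upper entry, at position $i_e^+$. Ties are broken so that $i_e^-<i_e^+$.

At *stage* $j$, the lower entries of the elements $e\le j$ and the upper entries of the elements $e>j$ are called *active*. Let $i$ be the position of the $p$-th active entry, and let $X$ be the set of owners of the first $p$ active entries. Then $\lambda_i=a_j$, and $X$ is optimal for Problem OPT($S_j$). The following procedure moves to the next stage.

**Procedure ADVANCE**

1. Set $j\leftarrow j+1$. Make entry $i_j^+$ inactive and entry $i_j^-$ active.
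2. If $i_j^-<i\le i_j^+$, let $f$ be the owner of entry $i$, set $X\leftarrow(X\setminus\{f\})\cup\{j\}$, and move $i$ to the nearest active position strictly to its left.

**Observation 3.** Procedure ADVANCE maintains $i$ and $X$ correctly. Starting from stage 0, all of its at most $m$ calls together take $O(m)$ time.

*Proof.* Before the call, entry $i$ is active and entry $i_j^-$ is not, so $i_j^-\ne i$. If $i_j^+<i$ or $i_j^->i$, both changed entries lie on the same side of $i$, and neither $i$ nor $X$ has to change.

Otherwise $i_j^-<i\le i_j^+$. The positions to the left of $i$ held $p-1$ active entries, owned by $X\setminus\{f\}$. They now hold these entries and entry $i_j^-$, which are thus the first $p$ active entries. This justifies Step 2, including the case $f=j$.

The set $X$ is stored as a bit vector. The pointer $i$ moves only to the left, so it makes at most $2m$ steps in total. □

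A second pointer $k$ moves through the list from left to right. Entries $1,\dots,k$ are called *passed*. To each element $e$ we assign a linear function of $\lambda$:

- $u_e-\lambda$, if $e\in X$ and the upper entry of $e$ is not passed;
- $\lambda-l_e$, if $e\notin X$ and the lower entry of $e$ is passed;
- $0$ otherwise.

Write the sum of these functions as $\alpha+\delta\lambda$. Passed entries have values at most $\lambda_k$, and the other entries have values at least $\lambda_k$. Comparing with (1), we obtain the following.

**Observation 4.** $H(X,\lambda_k)=\alpha+\delta\lambda_k$. When an entry becomes passed, or an element enters or leaves $X$, at most one summand changes, so $\alpha$ and $\delta$ can be updated in $O(1)$ time.

**Algorithm 1.**

*Preprocessing:* Number the elements by $s_e$ and sort the bounds. Set $j=0$, and find $i$ and $X$ for stage 0. Set $\alpha=\sum_{e\in X}u_e$, $\delta=-p$ and $Z'=+\infty$.

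Begin

1. For $k=1,\dots,2m$ do the following.
   - (a) Mark entry $k$ as passed, and update $\alpha,\delta$.
   - (b) While $j<m$ and $s_{j+1}-\lambda_i<\lambda_k$, apply Procedure ADVANCE and update $\alpha,\delta$.
   - (c) If $\alpha+\delta\lambda_k<Z'$, set $Z'\leftarrow\alpha+\delta\lambda_k$ and $\lambda'\leftarrow\lambda_k$.
2. Output $Z'$ and an optimal solution to Problem OPT($T(\lambda')$).

End

**Theorem 1.** *Algorithm 1 finds $Z^*$ and an optimal solution to Problem ROB. Apart from sorting the $2m$ bounds and the $m$ sums $s_e$, it takes $O(m)$ time.*

*Proof.* Since $\lambda_i=a_j$, the condition in Step 1(b) says that $\tau_{j+1}<\lambda_k$. The values $\lambda_k$ are nondecreasing, so $\tau_j<\lambda_k\le\tau_{j+1}$ after this step. By Observation 3, the current set $X$ is optimal for Problem OPT($S_j$). Lemma 3 and Observation 4 then give
$$\alpha+\delta\lambda_k=H(X,\lambda_k)=G(\lambda_k).$$
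Thus $\lambda'$ minimizes $G$ over all bounds, and the output is correct by Observation 2. The time bound follows from Observations 3 and 4. □

**Theorem 2.** *Let $q=\min\{p,m-p\}$. Problem ROB can be solved in $O(m)$ time plus the time needed to sort two lists of at most $6q$ numbers each. In particular, it can be solved deterministically in $O(m+q\log q)$ time.*

*Proof.* By Observation 1, we may assume that $p=q\le m/2$. A $p$-core $K$ can be found in $O(m)$ time by selection, and $2q\le|K|\le3q$. By Lemma 2c), it suffices to apply Algorithm 1 to $K$. □

**Corollary 1.** *Suppose that the bounds are integers, and consider a word RAM with multiplication and word length at least $\log m$. If the bounds and the sums $s_e$ each fit into a word, Problem ROB can be solved deterministically in $O(m+q\log\log q)$ time. If their absolute values are at most $m^c$ for a constant $c$, it can be solved in $O(m)$ time.*

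*Proof.* All numbers computed by the algorithm fit into $O(1)$ words. Han [10] showed that $n$ one-word integers can be sorted deterministically in $O(n\log\log n)$ time, which gives the first bound. Radix sorting in base $m$ gives the second. □

## 4. The case of all cardinalities

A decision maker may wish to know how the regret depends on $p$ before fixing it. Applying Algorithm 1 to every $p$ takes quadratic time, even if the sorting is done only once. In this section we show how to avoid this. We write $G_p$ and $Z_p^*$ to indicate the dependence on $p$.

Let $t_{(1)}(\lambda)\le\dots\le t_{(m)}(\lambda)$ be the weights of $T(\lambda)$ in sorted order. By (3),
$$G_{p+1}(\lambda)-G_p(\lambda)=t_{(p+1)}(\lambda)-\lambda.$$
Each $t_e$ is nonincreasing, so the right-hand side is nonincreasing in $\lambda$. Summing over consecutive cardinalities gives the Monge inequality.

**Observation 5.** If $p<p'$ and $\lambda\le\lambda'$, then
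$$G_p(\lambda)+G_{p'}(\lambda')\le G_p(\lambda')+G_{p'}(\lambda).$$

To use this, we need fast access to individual values $G_p(\lambda_k)$. The next lemma combines two standard techniques, path copying [13] and simultaneous descent in several search trees.

**Lemma 4.** *After $O(m\log m)$ preprocessing time, $G_p(\lambda_k)$ can be computed in $O(\log m)$ time for any $p\in[1:m-1]$ and $k\in[1:2m]$.*

*Proof.* The sums $\sum_e(\lambda_k-l_e)_+$ can be tabulated in one scan of the sorted list. By (3), it remains to find the sum of the $p$ smallest weights of $T(\lambda_k)$.

*Preprocessing.* Build three balanced binary search trees of fixed shape, each with one node per element. Their keys are $u_e$, $s_e$ and $l_e$, respectively. For a given $\lambda$, call the node of $e$ *present* in the first tree if $\lambda<l_e$, in the second if $l_e\le\lambda<u_e$, and in the third if $u_e\le\lambda$. The *value* of a node, present or not, is its key in the first and third trees, and its key minus $\lambda$ in the second. By (2), the values of the present nodes are exactly the weights of $T(\lambda)$.

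Each node stores whether it is present, the number of present nodes in its subtree, and the sum of their keys. As $\lambda$ runs through $\lambda_1,\dots,\lambda_{2m}$, each element changes trees at most twice. Each change affects only two paths from the roots. We copy these paths instead of overwriting them, and record the three roots for each $k$. All versions of the trees are thus built in $O(m\log m)$ time and space.

*Query.* We keep one current subtree of each tree and an integer $r$. The sum still to be found is that of the $r$ smallest values of present nodes in the current subtrees. Initially $r=p$, and the subtrees are the whole trees of version $k$.

While some current subtree is nonempty, consider the roots of the nonempty ones. Let $N$ be the total number of present nodes in their left subtrees.

If $r\le N$, let $v$ be a root of largest value. The $N$ nodes just counted have values at most that of $v$. Hence $v$ and its right subtree are not needed, and we replace the subtree of $v$ by its left subtree.

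If $r>N$, let $v$ be a root of smallest value. Let $D$ be the set of present nodes among $v$ and its left subtree. Order the present nodes of the current subtrees by value, breaking ties in favor of $D$. A node outside $D$ that precedes a node of $D$ has a smaller value than $v$, so it lies in one of the left subtrees. Hence $D$ lies within the first $N+1\le r$ nodes of the order. We add the values in $D$ to the answer, decrease $r$ by $|D|$, and replace the subtree of $v$ by its right subtree.

Both steps keep $r$ between zero and the number of present nodes that remain, so $r=0$ at the end. Each step takes $O(1)$ time and descends one level in one tree. There are therefore $O(\log m)$ steps. □

**Theorem 3.** *Let $P$ be an integer with $1\le P\le m/2$. The values $Z_p^*$ for all $p\in[1:m-1]$ with $\min\{p,m-p\}\le P$ can be computed in $O(m+P\log P)$ total time. After that, an optimal solution for any such $p$ can be listed in $O(p)$ time. In particular, $Z_1^*,\dots,Z_{m-1}^*$ can be computed in $O(m\log m)$ time.*

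*Proof.* By Observation 1, it suffices to treat $p\le P$; for $p>m/2$, forming a complement takes $O(m)=O(p)$ time. A $P$-core contains a $p$-core for each $p\le P$. By Lemma 2c), we may therefore replace $E$ by a $P$-core in $O(m)$ time. From now on, all notation refers to this ground set, whose size $n$ satisfies $2P\le n\le3P$.

Consider the $P\times2n$ matrix with entries $G_p(\lambda_k)$. By Observation 2, the minimum of row $p$ is $Z_p^*$. By Observation 5, it is a Monge matrix. For a Monge matrix with at least as many columns as rows, the algorithm of Aggarwal et al. [1] finds the leftmost minimum of every row, with a number of steps and entry evaluations linear in the number of columns. By Lemma 4, this takes $O(P\log P)$ time here.

For each $p$, store the value $\mu_p=\lambda_k$ at which the leftmost minimum occurs. Store also the orders of the elements by lower and by upper bounds. Given $p$, we read a $p$-core $K$ from these orders in $O(p)$ time. By Observation 2 and Lemma 2a), $\mu_p$ is at most the $2p$-th smallest lower bound. By Lemma 2b) and Observation 2, the $p$ lightest elements of $K$ under $T(\mu_p)$ solve Problem ROB. They can be selected in $O(p)$ time. □

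## 5. A matching lower bound

An *algebraic computation tree* [5] is a deterministic program for a fixed number of real inputs. Each internal node either applies one of $+,-,\times,/,\sqrt{\ }$ to inputs, constants or earlier results, or branches on the sign of such a number. We measure depth by the number of nodes on a longest path from the root.

For fixed $m$ and $p$, a tree *finds a solution* to Problem ROB if every input with $l_e\le u_e$ for all $e$ reaches a leaf labelled with an optimal set. It *finds the value* if every such input reaches a leaf that returns $Z^*$. The algorithm of Theorem 2, with comparison sorting, yields trees of both kinds of depth $O(m+q\log q)$.

We use the following theorem of Ben-Or [5]. There are absolute constants $c_1,c_2>0$ such that, if $W\subseteq\mathbb R^k$ has $N$ connected components, every algebraic computation tree deciding membership in $W$ has depth at least $c_1\log_2N-c_2k$. We apply it to the following problem, whose positive instances are $k!$ isolated points.

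**Problem PERM.** Given $x\in\mathbb R^k$, is $x$ a permutation of $(1,\dots,k)$?

*Reduction.* Let $q\ge2$ and $k=\lfloor q/2\rfloor$. For $x\in[0,k]^k$, let $I(x)$ be the instance of Problem ROB with the following $m$ intervals:

- $p-k$ copies of $[0,0]$;
- $m-p-k$ copies of $[k,k]$;
- the intervals $[0,k+i]$, $i\in[1:k]$;
- the intervals $[x_i,2k]$, $i\in[1:k]$.

**Lemma 5.** *A vector $x\in[0,k]^k$ is a permutation of $(1,\dots,k)$ if and only if $I(x)$ has optimal value $k^2$ and*
$$\sum_{i=1}^k(k-x_i)^2=\sum_{i=1}^k(k-i)^2. \tag{5}$$

*Proof.* All bounds are nonnegative. The first two groups contain $m-2k\ge p$ elements, whose weights are at most $k$ in every scenario. Hence $\gamma(X)\in[0,k]$ for all $X\in A$. By Observation 2, $Z^*$ is the minimum of $G$ on $[0,k]$.

Fix $\lambda\in[0,k]$. Under $T(\lambda)$, the weights in the four groups are, respectively,
$$0,\qquad k,\qquad k+i-\lambda>0,\qquad \min\{2k,\,2k+x_i-\lambda\}\ge k.$$
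The second group has at least $k$ elements. We thus obtain $p$ lightest elements by taking the first group, the elements of the third group with $i<\lambda$, and as many elements of the second group as are needed. Therefore
$$F^*(T(\lambda))=k^2-\sum_{i=1}^k(\lambda-i)_+.$$
The first and third groups together consist of $p$ elements with lower bound 0, so
$$\sum_{e\in E}(\lambda-l_e)_+=p\lambda+\sum_{i=1}^k(\lambda-x_i)_+.$$
Substituting into (3), we obtain
$$Z^*=k^2+\min_{0\le\lambda\le k}\Delta(\lambda),\qquad\text{where}\quad \Delta(\lambda)=\sum_{i=1}^k(\lambda-x_i)_+-\sum_{i=1}^k(\lambda-i)_+. \tag{6}$$

If $x$ is a permutation of $(1,\dots,k)$, then $\Delta$ is identically zero and (5) holds.

Conversely, suppose that $Z^*=k^2$ and (5) holds. By (6), $\Delta\ge0$ on $[0,k]$. For $y\in[0,k]$ we have $\int_0^k(\lambda-y)_+\,d\lambda=(k-y)^2/2$, so (5) says that $\int_0^k\Delta(\lambda)\,d\lambda=0$. Since $\Delta$ is continuous, it vanishes on $[0,k]$. Taking right derivatives gives
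$$|\{i\mid x_i\le\lambda\}|=|\{i\in[1:k]\mid i\le\lambda\}|$$
for $0\le\lambda<k$. For $\lambda=k$, both sides equal $k$. Hence $x$ is a permutation of $(1,\dots,k)$. □

**Theorem 4.** *There is an absolute constant $c>0$ such that, for all $m\ge2$ and $p\in[1:m-1]$, every deterministic algebraic computation tree that finds a solution to Problem ROB with real bounds, or finds its value, has depth at least $c\,(m+q\log q)$.*

*Proof.* Let $h$ be the depth. We first show that $h\ge m/2$. Consider the input with intervals $[e,e]$, $e\in[1:m]$, for which $Z^*=0$. Suppose that its computation path reads neither bound of some element $e$. Then the interval of $e$ can be changed without changing the output.

If the output is a set $X$, change the interval to $[m+1,m+1]$ when $e\in X$, and to $[0,0]$ when $e\notin X$. Then $Z(X)>0=Z^*$. If the output is the value, change the interval to $[0,m+1]$. Every feasible set then has positive regret at one of the two extreme weights of $e$, so $Z^*>0$. In both cases the output is wrong. Hence the path reads a bound of every element. A node reads at most two inputs, so $h\ge m/2$. This proves the theorem for $q=1$.

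Now let $q\ge2$. We construct a tree for Problem PERM with $k=\lfloor q/2\rfloor$. It rejects $x$ unless $x\in[0,k]^k$ and (5) holds, which takes $O(k)$ steps. It then runs the given tree on $I(x)$. If the result is an optimal set $X$, it computes $Z^*=Z(X)$ in $O(m)$ further steps, using Lemma 1 and linear time selection. Finally, it accepts if and only if $Z^*=k^2$.

By Lemma 5, this tree solves Problem PERM. Its depth is $h+O(m)=O(h)$. Ben-Or's theorem gives $c_1\log_2k!-c_2k=O(h)$. Since $k\le m\le2h$, it follows that $k\log k=O(h)$, and hence $m+q\log q=O(h)$. □

*Remark.* Theorem 4 does not conflict with Corollary 1, which concerns integer inputs and uses operations that algebraic computation trees do not have. We make no claim about lower bounds for randomized algorithms.

## 6. Conclusion

For deterministic algebraic computation with real data, the interval data minmax regret selection problem has complexity $\Theta(m+q\log q)$, where $q=\min\{p,m-p\}$. The upper bound improves those of Averbakh [3] and Conde [7]. The lower bound shows that, in this model, interval uncertainty makes selection harder by a logarithmic factor when $p$ is a fixed fraction of $m$. In the same model, computing the optimal regret for all cardinalities has the same order of complexity as computing it for $p=\lfloor m/2\rfloor$ alone.

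It would be of interest to know whether the lower bound extends to randomized algorithms, and whether a short chain of scenarios as in Lemma 3 exists for other families of feasible sets.

## References

1. Aggarwal, A., Klawe, M.M., Moran, S., Shor, P., Wilber, R. (1987): Geometric applications of a matrix-searching algorithm. Algorithmica **2**, 195–208
2. Aissi, H., Bazgan, C., Vanderpooten, D. (2009): Min-max and min-max regret versions of combinatorial optimization problems: a survey. Eur. J. Oper. Res. **197**, 427–438
3. Averbakh, I. (2001): On the complexity of a class of combinatorial optimization problems with uncertainty. Math. Program. **90**, 263–272
4. Averbakh, I., Lebedev, V. (2004): Interval data minmax regret network optimization problems. Discrete Appl. Math. **138**, 289–301
5. Ben-Or, M. (1983): Lower bounds for algebraic computation trees. In: Proc. 15th ACM Symposium on Theory of Computing, 80–86
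6. Blum, M., Floyd, R.W., Pratt, V., Rivest, R.L., Tarjan, R.E. (1973): Time bounds for selection. J. Comput. Syst. Sci. **7**, 448–461
7. Conde, E. (2004): An improved algorithm for selecting $p$ items with uncertain returns according to the minmax-regret criterion. Math. Program. **100**, 345–353
8. Goerigk, M., Henke, D., Wulf, L. (2026): The complexity landscape of two-stage robust selection problems with budgeted uncertainty. arXiv:2602.16465
9. Goerigk, M., Khosravi, M. (2022): Benchmarking problems for robust discrete optimization. arXiv:2201.04985
10. Han, Y. (2004): Deterministic sorting in $O(n\log\log n)$ time and linear space. J. Algorithms **50**, 96–105
11. Kasperski, A., Zieliński, P. (2017): Robust recoverable and two-stage selection problems. Discrete Appl. Math. **233**, 52–64
12. Kouvelis, P., Yu, G. (1997): Robust Discrete Optimization and Its Applications. Kluwer, Boston
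13. Sarnak, N., Tarjan, R.E. (1986): Planar point location using persistent search trees. Commun. ACM **29**, 669–679
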